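# Distributed optimization with nonconvex velocity constraints and nonuniform position constraints on unbalanced switching graphs without communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers double-integrator agents that must meet at a minimizer of the sum of their private convex costs, subject to nonconvex velocity constraints and nonuniform convex position constraints. Each agent senses one weighted sum of relative positions and receives no messages. Lin, Ren, Yang and Gui solved this problem on balanced, jointly strongly connected graphs. We show that balance can be dropped with no additional measurement. Each agent draws one private number and uses it to choose the intervals in which it leads the others. Convergence is proved for unknown switching weights, bounded delays, offset clocks, nonuniform stepsizes, nonsmooth costs and unbounded position sets. If the position sets are boundedly linearly regular, the cost error at the current positions is $O(k^{-1/2}\ln^2k)$. If the optimal set is bounded, convergence needs no constraint qualification. A variant converges almost surely under persistent measurement noise.

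## I. Introduction

Many distributed optimization algorithms combine local subgradient steps with an averaging rule that preserves the mean of the states [1]. Article [2] carried this approach over to double integrators with nonconvex velocity constraints, nonuniform position constraints and nonuniform stepsizes. Its algorithms use only a weighted sum of relative positions. Its two theorems give asymptotic convergence for differentiable costs on balanced, jointly strongly connected graphs. Article [3] treated the imbalance that input constraints induce in an originally balanced graph, and [4] studied a continuous-time problem with additional interaction constraints.

Imbalance of the graph itself is a more serious obstacle. The standard projected subgradient algorithm is correct on all uniformly jointly strongly connected graph sequences only when the local costs have a common minimizer [5]. The known remedies transmit additional variables. Push-sum methods [6], [7] also require out-degrees. Article [8] estimates a left eigenvector of a fixed graph, and [9] enlarges the state by epigraph variables. The recent article [10] handles smooth unconstrained problems on switching graphs without out-degrees, but each agent knows the network size $n$ and its own index, and transmits an additional $n$-vector. Under persistent noise, exact convergence has been obtained for smooth strongly convex costs on a fixed unbalanced graph [11], and for conditionally balanced random graphs [12]. To our knowledge, no earlier algorithm minimizes a general convex sum on unbalanced switching graphs from relative positions alone, even without constraints.

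In this note, we give such an algorithm for the constrained model of [2]. First, we introduce a schedule in which the agents eventually lead one at a time, although none knows when the others lead. Second, we prove a contraction estimate that holds under saturation, projections and delays. It shows that a single leader imposes the progress of its subgradient step on the whole network, whatever the weights are. Third, we deduce boundedness, convergence and a rate for the actual positions. We then extend the result to persistent noise. Compared with [2], Theorem 1 removes balance, differentiability, boundedness of the local optimal sets and position sets, and the restriction linking the weights to the sampling period. It also admits delays and gives a rate. Compared with [6]–[11], nothing is transmitted.

The design borrows time division from multiple-access protocols, cyclic steps from incremental subgradient methods [13], and expanding truncations from stochastic approximation [14]. Holding one value fixed to steer an unbalanced averaging process is also the principle of [10], where it is applied to transmitted variables. Maximum-distance Lyapunov functions for constrained consensus appear in [15]. The last-iterate argument is adapted from [16].

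## II. Preliminaries

The agents are indexed by $\mathcal I=\{1,\dots,n\}$, $n\ge2$. A weight $a_{ij}\ge0$ describes the influence of agent $j$ on agent $i$, with $a_{ii}=0$. The weights are balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. Norms are Euclidean, $P_Y$ is the projection onto $Y$, and time intervals consist of integers. We use the following standard facts.

**Lemma 1.**

1. If $Y$ is closed and convex and $s\in Y$, then $\|P_Y(q)-s\|^2\le\|q-s\|^2-\|P_Y(q)-q\|^2$.
2. If $q=\sum_l\lambda_lp_l$ is a convex combination, then $\|q-s\|^2=\sum_l\lambda_l(\|p_l-s\|^2-\|p_l-q\|^2)$.
3. A convex function $\mathbb R^m\to\mathbb R$ has subgradients everywhere, and they are bounded on bounded sets.

Closed convex sets $H_1,\dots,H_n$ with intersection $H\neq\emptyset$ are *boundedly linearly regular*, or *regular* for short, if every bounded set admits a constant $\kappa$ such that, on that set,
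$$\operatorname{dist}(x,H)\le\kappa\max_i\operatorname{dist}(x,H_i).$$
This holds whenever some point of $H$ lies in the relative interior of every nonpolyhedral $H_i$ [17]. In particular, it holds when $H$ has an interior point.

## III. Model

As in [2], agent $i$ obeys
$$r_i(k+1)=P_{H_i}[r_i(k)+v_i(k)T],\qquad v_i(k+1)=u_i(k).\tag{1}$$
Here $T>0$ is the sampling period and $H_i\subseteq\mathbb R^m$ is closed and convex. The choice $H_i=\mathbb R^m$ is allowed. The velocity must stay in a possibly nonconvex set $V_i$. We take $r_i(0)\in H_i$, $v_i(0)\in V_i$, and $r_i(k)=r_i(0)$ for $k<0$.

**Assumption 1.** Each $V_i$ is closed and contains $\{v:\|v\|\le b/T\}$ for some $b>0$.

We use the constraint operator of [18]: $S_{V_i}(x)=\sigma x$, where $\sigma$ is the largest number in $[0,1]$ such that the segment from $0$ to $\sigma x$ lies in $V_i$. By Assumption 1, either $\sigma=1$ or $\|S_{V_i}(x)\|\ge b/T$.

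Agent $i$ knows its own state. Its only information about the others is
$$\pi_i(k)=\sum_{j}a_{ij}(k)\,[r_j(k-\tau_{ij}(k))-r_i(k)]+\zeta_i(k),\tag{2}$$
where the $\tau_{ij}(k)$ are integer delays and $\zeta_i(k)$ is a measurement error.

**Assumption 2.** There are constants $\mu,d_i>0$ and integers $\eta\ge1$, $\tau\ge0$ with the following properties. For all $i,j,k$, we have $\sum_ja_{ij}(k)\le d_i$ and $0\le\tau_{ij}(k)\le\tau$. If $\mathcal G(k)$ is the graph with edges $\{(j,i):a_{ij}(k)\ge\mu\}$, then the union of any $\eta$ consecutive graphs is strongly connected.

Agent $i$ knows $d_i$. It does not know $n,\mu,\eta,\tau$, the weights or its neighbors.

**Assumption 3.** $\|\zeta_i(k)\|=O(k^{-4/3})$ for all $i$.

Exact measurements are the basic case. Allowing a decaying error lets us treat persistent noise in Section VI.

The agents share the sampling instants but not a time origin. The clock of agent $i$ reads $k-o_i$ for an unknown integer $o_i\ge0$. Put $\bar o=\max_io_i$.

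## IV. Problem Formulation and Algorithm

The agents are to solve
$$\text{minimize }\ f(s)=\sum_{i=1}^nf_i(s)\qquad\text{subject to }\ s\in H=\bigcap_{i=1}^nH_i,\tag{3}$$
where $f_i:\mathbb R^m\to\mathbb R$ is convex, and $f_i,H_i,V_i$ are private to agent $i$. Let $X$ be the optimal set and $f^*$ the optimal value.

**Assumption 4.** The set $X$ is nonempty, and at least one of the following holds: (a) the sets $H_i$ are regular; (b) $X$ is bounded.

The hypotheses of each theorem of [2] imply Assumptions 1–3 and both alternatives of Assumption 4.

Each agent divides its own time axis into frames of lengths $N_1,N_2,\dots$ and leads for $L_t$ instants in frame $t$. It has a private phase $\theta_i\in(0,1)$ and private stepsizes $\alpha_i(t)>0$. The design rule is as follows.

**Assumption 5.** The phases are pairwise distinct. The positive integers $L_t\le N_t$ are nondecreasing in $t$, and
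$$L_t/\ln t\to\infty,\qquad L_t/N_t\to0,\qquad N_{2t}=O(N_t).$$
The stepsizes satisfy $\alpha_i(t)=\alpha_t+O(\alpha_t^2)$, where $\alpha_t=1/(\sqrt t\,\ln(t+1))$.

Independent uniform draws give distinct phases with probability one, so no coordination is needed. One may take $\alpha_i(t)=\alpha_{t+t_i}$ with any private $t_i\ge0$. We call
$$L_t=\lceil\ln^{3/2}(t+2)\rceil,\qquad N_t=\lceil\ln^2(t+2)\rceil$$
the *logarithmic schedule*.

Put $K_1=0$ and $K_{t+1}=K_t+N_t$. The $t$th *turn* of agent $i$ is the interval $[k_{t,i},k_{t,i}+L_t)$, where
$$k_{t,i}=o_i+K_t+\lfloor\theta_i(N_t-L_t)\rfloor.\tag{4}$$
The agent recognizes this interval from its own clock. It *leads* during its turns and *follows* at all other instants.

Fix any $\rho_i(1)>0$. At time $k_{t,i}$, agent $i$ chooses $g_i(t)\in\partial f_i(r_i(k_{t,i}))$ and computes a *target* $z_i(t)$ by
$$\begin{aligned}
y_i(t)&=P_{H_i}[r_i(k_{t,i})-\alpha_i(t)g_i(t)],\\
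(z_i(t),\rho_i(t+1))&=\begin{cases}(y_i(t),\ \rho_i(t)),&\text{if }\|y_i(t)-r_i(0)\|\le\rho_i(t),\\ (r_i(0),\ \rho_i(1)+L_t^{1/3}),&\text{otherwise.}\end{cases}
\end{aligned}\tag{5}$$
The second case is called a *reset*. The control is
$$\begin{aligned}
q_i(k)&=\tfrac12[r_i(k+1)+r_i(k)]+\pi_i(k)/(4d_i),\\
w_i(k)&=\begin{cases}z_i(t),&\text{during turn }t\text{ of agent }i,\\ P_{H_i}[q_i(k)],&\text{when agent }i\text{ follows,}\end{cases}\\
u_i(k)&=S_{V_i}\big[(w_i(k)-r_i(k+1))/T\big].
\end{aligned}\tag{6}$$
This law is causal, because (1) determines $r_i(k+1)$ from the agent's state at time $k$.

The turns give all local costs the same weight. The resets keep the states bounded without any growth condition on the costs.

## V. Stability Analysis

Assumptions 1–5 are in force throughout this section. We first eliminate the velocities. Since $r_i(k+1)$ and $w_i(k)$ lie in the convex set $H_i$, (1) and (6) give
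$$r_i(k+2)=(1-\sigma_i(k))\,r_i(k+1)+\sigma_i(k)\,w_i(k),\qquad \sigma_i(k)\in[0,1].\tag{7}$$
Moreover, either $\sigma_i(k)=1$ or $\|r_i(k+2)-r_i(k+1)\|\ge b$. All constraints hold at all times, and $Tv_i(k)=r_i(k+1)-r_i(k)$ for $k\ge1$.

Let $W(k)$ be the family of positions $r_i(l)$ with $i\in\mathcal I$ and $k-\tau\le l\le k+1$. For $s\in H$ define
$$D_s(k)=\max_{x\in W(k)}\|x-s\|,\qquad\delta(k)=\min_{s\in H}D_s(k),\qquad Z(k,k')=\sum_{l=k}^{k'-1}\max_i\frac{\|\zeta_i(l)\|}{4d_i}.$$

The vector $q_i(k)-\zeta_i(k)/(4d_i)$ is a convex combination of members of $W(k)$. Its weights are $1/2$ on $r_i(k+1)$, at least $1/4$ on $r_i(k)$, and $a_{ij}(k)/(4d_i)$ on $r_j(k-\tau_{ij}(k))$. Put
$$\lambda=\frac{\mu}{4\max_id_i}\le\frac14,\qquad c_0=\min\Big\{\frac{b^2}2,\frac\lambda8\Big\},\qquad B=(n+1)(\eta+\tau+1),\qquad c=\Big(\frac{c_0}2\Big)^B.$$

Lemmas 2 and 3 give the basic estimates for $D_s$. Lemmas 4 and 5 apply them to intervals with one leader and with no leader. Lemmas 6 and 7 describe a full cycle of turns. Lemma 8 proves boundedness, and Theorem 1 proves convergence and the rate.

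**Lemma 2.** For $s\in H$ and $k\le k'$,
$$D_s(k')\le\max\Big\{D_s(k),\ \max_z\|z-s\|\Big\}+Z(k,k'),\tag{8}$$
where $z$ ranges over the targets used in $[k,k')$, if any.

*Proof.* If agent $i$ follows at time $l$, Lemma 1 gives $\|w_i(l)-s\|\le\|q_i(l)-s\|\le D_s(l)+Z(l,l+1)$. If it leads, $w_i(l)$ is a target. Now use (7) and induction. ∎

**Lemma 3.** Suppose that all agents other than $j$ follow on $[k,k+B)$. Suppose that agent $j$ either follows throughout this interval, or leads throughout it with target $r_j(k+1)$. Let $s\in H$, $Z=Z(k,k+B)$ and $D=D_s(k)+Z$. Then for every $x\in W(k+B)$ and every $p=r_j(l)$ with $k+1\le l\le k+\tau+2$, we have $\|p-s\|\le D$ and
$$\|x-s\|^2\le D_s(k)^2-c\min\big\{1,\ D^2-\|p-s\|^2+\|x-p\|^2\big\}+4DZ.\tag{9}$$

*Proof.* By Lemma 2, $D_s(k')\le D_s(k)+Z(k,k')\le D$ for $k\le k'\le k+B$. Write
$$e(y)=D^2-\|y-s\|^2,\qquad\Phi(y,a)=e(a)+\|y-a\|^2.$$
Whenever $e(a)\ge0$,
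$$\Phi(y,a)+\|y'-y\|^2\ge\tfrac12\Phi(y',a).\tag{10}$$

*Step 1: one update.* Let agent $i$ follow at $k'\in[k,k+B)$, and put $y=r_i(k'+2)$. Call $a$ a *parent* of $y$ if $a=r_i(k'+1)$, or if $a=r_{j'}(k'-\tau_{ij'}(k'))$ with $a_{ij'}(k')\ge\mu$. Abbreviate $q=q_i(k')$, $w=w_i(k')$, $\sigma=\sigma_i(k')$ and $\xi=\zeta_i(k')/(4d_i)$.

The point $q$ is a convex combination of members of $W(k')$ translated by $\xi$. The function $e$ is nonnegative at all these translated points, and each translated parent has weight at least $\lambda$. Lemma 1 and (10) give
$$e(q)\ge\lambda\Phi(q,a+\xi),\qquad e(w)\ge e(q)+\|w-q\|^2\ge\tfrac\lambda2\Phi(w,a+\xi)\ge0.$$
By (7) and Lemma 1,
$$e(y)=(1-\sigma)\Phi(y,r_i(k'+1))+\sigma\Phi(y,w).$$
If $\sigma<1/2$, the agent moves by at least $b$, so $e(y)\ge b^2/2$. If $\sigma\ge1/2$, then (10) gives $e(y)\ge\frac12\Phi(y,w)\ge\frac\lambda8\Phi(y,a+\xi)$. Since $\Phi(y,a+\xi)=\Phi(y,a)-2\langle\xi,y-s\rangle$, both cases yield
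$$e(y)\ge c_0\min\{1,\Phi(y,a)\}-2DZ(k',k'+1).\tag{11}$$

*Step 2: chains.* Let $p_0,p_1,\dots$ be positions, each a parent of the next. Let $Z^{(h)}$ be the sum of $Z(k',k'+1)$ over the instants of the first $h$ links. These instants are distinct, so $Z^{(h)}\le Z$. We claim that
$$e(p_h)\ge(c_0/2)^h\min\{1,\Phi(p_h,p_0)\}-2DZ^{(h)}.$$
This is clear for $h=0$. If it holds for $h$, then (10) gives
$$\Phi(p_{h+1},p_h)\ge\tfrac12(c_0/2)^h\min\{1,\Phi(p_{h+1},p_0)\}-2DZ^{(h)}.$$
The right side is at most $1$, so (11) gives the claim for $h+1$.

*Step 3: existence of a chain.* Consider positions with time indices in $[l,k+B+1]$. Call one *reached* if it ends a chain, possibly with no links, that starts at such a position of agent $j$ equal to $p$. All these positions of agent $j$ are reached. Indeed, if $j$ follows, each is a parent of the next, and if $j$ leads, all equal $p$.

Let $l_h=l+h(\eta+\tau+1)$. Suppose that the agents of a nonempty proper subset containing $j$ have all their positions reached from time $l_h$ on. By Assumption 2, some edge leaves this subset at an instant in $[l_h+\tau,l_h+\tau+\eta)$. The receiving agent follows, so its positions are reached from time $l_{h+1}$ on. Since $l_{n-1}\le k+B-\tau$, every $x\in W(k+B)$ is reached, by a chain of at most $B$ links.

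Thus $e(x)\ge c\min\{1,\Phi(x,p)\}-2DZ$. Together with $D^2\le D_s(k)^2+2DZ$, this proves (9). ∎

In [2], the saturation factors are bounded below after the states have been shown to be bounded. The constant $c$ in Lemma 3 needs neither bound, because a strongly saturated step has length at least $b$ and gains from strict convexity of the squared norm.

**Lemma 4.** Let $s\in H$ and $R\ge1$. Suppose that one agent leads throughout $[k,k+L)$ with target $z$, and all others follow. Put $Z=Z(k,k+L)$. If $\max\{D_s(k),\|z-s\|\}+Z\le R$, then
$$D_s(k+L)^2\le\|z-s\|^2+R^2\exp\Big(2+\frac2b-\frac{cL}{BR^2}\Big)+4RZ.$$

*Proof.* Lemma 2 gives $D_s\le R$ on $[k,k+L]$. Put $J=\lfloor(L-\lceil2R/b\rceil)/B\rfloor$. Since $J\ge L/B-2R/b-2$, it suffices to prove the bound with $R^2\exp(-cJ/R^2)$ as the middle term. This is trivial if $J\le0$.

Otherwise, consider the last $J$ consecutive blocks $[k',k'+B)$ of the interval. The leader $j$ starts within $2R$ of $z$. By (7), each update either brings it to $z$ or moves it at least $b$ closer. Hence $r_j(k'+1)=z$ for each of these blocks, and
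$$E(k'):=D_s(k')^2-\|z-s\|^2\in[0,R^2].$$
Lemma 3 with $p=z$, together with $\min\{1,E\}\ge E/R^2$, gives
$$E(k'+B)\le(1-c/R^2)E(k')+4RZ(k',k'+B).$$
Iterating over the blocks proves the bound. ∎

From now on, fix $s_0\in X$.

**Lemma 5.** For each $R\ge1$ there is a function $\psi_R$, with $\psi_R(L)\to0$ as $L\to\infty$, that has the following property. If $L\ge B$, all agents follow on $[k,k+L)$, and $D_{s_0}(k)+Z\le R$ with $Z=Z(k,k+L)$, then
$$\delta(k+L)^2\le\psi_R(L)+5RZ.$$
If the sets $H_i$ are regular, $\psi_R$ can be chosen to decay exponentially.

*Proof.* Define the nondecreasing function
$$\omega(\Delta)=\sup\{\operatorname{dist}(x,H):\|x-s_0\|\le R,\ \max_j\operatorname{dist}(x,H_j)\le\Delta\}.$$
By compactness, $\omega(\Delta)\to0$ as $\Delta\to0$. In the regular case, $\omega(\Delta)\le\kappa\Delta$. By Lemma 2, $\delta\le D_{s_0}\le R$ on $[k,k+L]$, and $\delta(k'')\le\delta(k')+Z(k',k'')$ for $k'\le k''$ in this interval.

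Consider one of the last $J=\lfloor L/B\rfloor$ blocks $[k',k'+B)$, and put $Z'=Z(k',k'+B)$. Let $s$ attain $\delta(k')$, let $x\in W(k'+B)$ be farthest from $s$, and set
$$\Delta=\max_{p\in W(k'+\tau+1)}\|x-p\|\le2R.$$
Lemma 3, applied to a maximizing $p$, gives
$$\delta(k'+B)^2\le\delta(k')^2-\frac{c\Delta^2}{4R^2}+4RZ'.\tag{12}$$
The family $W(k'+\tau+1)$ contains a point of each $H_j$, so $\operatorname{dist}(x,H)\le\omega(\Delta)$. Using $P_H(x)$ as a center gives
$$\delta(k'+\tau+1)\le\Delta+\omega(\Delta).\tag{13}$$

Summing (12) and using $Z\le R$, we find a block with $\Delta\le\Delta_J:=R^2\sqrt{20/(cJ)}$. By (13), $\delta(k+L)\le\Delta_J+\omega(\Delta_J)+Z$. So we may take $\psi_R(L)=2(\Delta_J+\omega(\Delta_J))^2$.

In the regular case, (13) gives $\delta(k'+B)^2\le2(1+\kappa)^2\Delta^2+2Z'^2$ for every block. Multiply this by $c_1=c/(8R^2(1+\kappa)^2)$ and add (12):
$$(1+c_1)\,\delta(k'+B)^2\le\delta(k')^2+5RZ'.$$
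So we may take $\psi_R(L)=R^2(1+c_1)^{-J}$. ∎

We next examine the schedule. For the analysis, number the agents so that $\theta_1<\dots<\theta_n$. Let $\vartheta>0$ be the smallest gap among $0,\theta_1,\dots,\theta_n$. For all large $t$,
$$\vartheta(N_t-L_t)\ge L_t+\bar o+1.$$
For such $t$, (4) gives
$$k_t:=k_{t,1}-L_t\ge K_t+\bar o,\qquad k_{t,i+1}\ge k_{t,i}+L_t.$$
Also, every turn with index at most $t$ ends by $K_{t+1}+\bar o\le k_{t+1}$. Thus, for large $t$, the interval $[k_t,k_{t+1})$ begins with $L_t$ instants without a leader and contains exactly one turn of each agent. These turns are disjoint. We call this interval *cycle $t$*.

Cycle $t$ has length $O(N_t)$, and $tN_t=O(K_t)$ by Assumption 5. Hence $Z_t:=Z(k_t,k_{t+1})=O(N_t^{-1/3}t^{-4/3})$ by Assumption 3. Consequently, for every fixed $a>0$,
$$L_t^{1/3}Z_t=O(\alpha_t^2),\qquad\exp(-aL_t)=O(\alpha_t^2).\tag{14}$$
By Lemma 1, for all $s\in H$,
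$$\|y_i(t)-s\|\le D_s(k_{t,i})+\alpha_i(t)\|g_i(t)\|.\tag{15}$$
Put $A=2+\max_i\|r_i(0)-s_0\|$.

**Lemma 6.** Fix $R\ge A-1$. The following hold for all sufficiently large $t$.

1. Let $k$ be $k_t$ or the end $k_{t,j}+L_t$ of a turn. If $D_{s_0}(k)\le R$, then $D_{s_0}\le R+1$ on $[k,k_{t+1}]$, and $\|y_i(t)-s_0\|\le R+1$ for each turn starting in $[k,k_{t+1})$.
2. If cycle $t$ contains a reset, then $D_{s_0}(k_{t+1})\le A$.

*Proof.* (1) Let $G$ bound all subgradients of the $f_i$ within distance $R+1$ of $s_0$. Take $t$ so large that $Z_t+G\sum_i\alpha_i(t)\le1$. A reset target lies within $R$ of $s_0$, and any other target satisfies (15). Induction over the turns, using Lemma 2, gives
$$D_{s_0}(k')\le R+Z(k,k')+G\sum_{i:\,k\le k_{t,i}<k'}\alpha_i(t)\le R+1$$
for $k\le k'\le k_{t+1}$. At each stage this bound ensures that the next subgradient has norm at most $G$. With (15), it also gives the bound on $y_i(t)$.

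(2) Every target of agent $i$ used before $k_{t+1}$ lies within $\rho_i(1)+L_t^{1/3}$ of $r_i(0)$. Also $Z(0,\infty)<\infty$. By Lemma 2, applied from time $0$, Lemma 4 therefore applies to every turn of cycle $t$ with $s=s_0$ and radius $C_1+L_t^{1/3}$, where $C_1$ is independent of $t$. With this radius, both error terms in Lemma 4 tend to zero, since $L_t\to\infty$ and (14) holds.

At the end of the last reset turn in the cycle, we thus have $D_{s_0}\le A-1$ for large $t$. Now apply part (1) with $R=A-1$. ∎

**Lemma 7.** For each $R\ge A$ there is a positive sequence $\beta_t\to0$, with $\beta_t=O(\alpha_t)$ in the regular case, such that the following holds for large $t$. Put $\Omega=\{s\in H:\|s-s_0\|\le2R+2\}$. If $D_{s_0}(k_t)\le R$ and cycle $t$ contains no reset, then some $x_t\in\Omega$ satisfies
$$D_{x_t}(k)\le\beta_t\qquad(k_{t,1}\le k\le k_{t+1,1}),\tag{16}$$
$$D_s(k_{t+1})^2\le D_s(k_t)^2-2\alpha_t[f(x_t)-f(s)]+\alpha_t\beta_t\qquad(s\in\Omega).\tag{17}$$

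*Proof.* Let $x_t$ attain $\delta(k_{t,1})$. By Lemma 6, $\|x_t-s_0\|\le2D_{s_0}(k_{t,1})\le2R+2$. Let $G$ bound all subgradients within distance $2R+2$ of $s_0$. The implied constants below do not depend on $t$ or on $s\in\Omega$.

Lemma 5 and (14) give $\delta(k_{t,1})\le\psi_{R+1}(L_t)^{1/2}+O(\alpha_t)$. Applying Lemma 2 and (15) turn by turn, we obtain, for $k_{t,1}\le k\le k_{t+1,1}$,
$$D_{x_t}(k)\le\delta(k_{t,1})+G\sum_i\alpha_i(t)+Z_t+Z_{t+1}\le\psi_{R+1}(L_t)^{1/2}+O(\alpha_t).\tag{18}$$

Fix $s\in\Omega$ and write $k_{t,n+1}=k_{t+1}$. By Lemma 6, Lemma 4 applies to each turn with radius $3R+4$. Use Lemma 2 on the intervals without a leader. By (14),
$$D_s(k_{t,1})^2\le D_s(k_t)^2+O(\alpha_t^2),\qquad D_s(k_{t,i+1})^2\le\|y_i(t)-s\|^2+O(\alpha_t^2).$$
Lemma 1, the subgradient inequality and $\alpha_i(t)=\alpha_t+O(\alpha_t^2)$ give
$$\begin{aligned}
\|y_i(t)-s\|^2&\le\|r_i(k_{t,i})-s\|^2-2\alpha_i(t)[f_i(r_i(k_{t,i}))-f_i(s)]+\alpha_i(t)^2G^2\\
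&\le D_s(k_{t,i})^2-2\alpha_t[f_i(x_t)-f_i(s)]+2\alpha_tG\,D_{x_t}(k_{t,i})+O(\alpha_t^2).
\end{aligned}$$
Sum over $i$ and use (18). Both claims follow with $\beta_t=C(\psi_{R+1}(L_t)^{1/2}+\alpha_t)$ for a large constant $C$. ∎

Each local cost enters (17) exactly once, and the graph weights affect only the error term. This inequality replaces the conservation of the mean used in [2].

We record a consequence for bounded $X$. Let $R\ge A+\operatorname{diam}X$ and $U_t=\min_{s\in X}D_s(k_t)^2$. Given $\varepsilon>0$, compactness provides $\gamma_\varepsilon>0$ such that $f(x)-f^*\ge\gamma_\varepsilon$ whenever $x\in\Omega$ and $\operatorname{dist}(x,X)\ge\varepsilon$. Under the hypotheses of Lemma 7, once $\beta_t\le\min\{\varepsilon,\gamma_\varepsilon\}$,
$$U_{t+1}\le\max\{4\varepsilon^2,\ U_t-\gamma_\varepsilon\alpha_t\}.\tag{19}$$
Indeed, if $\operatorname{dist}(x_t,X)<\varepsilon$, use (16) at $k=k_{t+1}$. Otherwise use (17) with an $s$ attaining $U_t$.

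**Lemma 8.** Only finitely many resets occur, and all positions are bounded.

*Proof.* Suppose there are infinitely many resets. Choose a sufficiently late cycle $t'$ containing one. By Lemma 6, $D_{s_0}(k_{t'+1})\le A$, and the same bound holds after each later cycle with a reset.

Under Assumption 4(a), take $R=A+1$. Since $\sum_t\alpha_t^2<\infty$, we may assume $\sum_{t>t'}\alpha_t\beta_t\le1$. Induction, using (17) with $s=s_0$ in cycles without a reset, gives
$$D_{s_0}(k_t)^2\le A^2+\sum_{t'<h<t}\alpha_h\beta_h\le R^2\qquad(t>t').$$

Under Assumption 4(b), take $R=A+\operatorname{diam}X$. The bound $U_t\le A^2$ implies $D_{s_0}(k_t)\le R$. Since $A\ge2$, induction using (19) with $\varepsilon=1$ gives $U_t\le A^2$ for all $t>t'$.

In both cases, Lemma 6(1) shows that all $y_i(t)$ are bounded. But an agent with infinitely many resets has $\rho_i(t)\to\infty$, so it eventually stops resetting. This is a contradiction.

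Hence the radii $\rho_i(t)$ are eventually constant and the targets are bounded. Lemma 2 then bounds all positions. ∎

**Theorem 1.** Under Assumptions 1–5, apply (4)–(6) to (1), (2). For all admissible initial states and all clock offsets, the following hold.

1. For all $i,k$, $r_i(k)\in H_i$ and $v_i(k)\in V_i$. For all $i,j$,
$$r_i(k)-r_j(k)\to0,\qquad v_i(k)\to0,\qquad\operatorname{dist}(r_i(k),X)\to0.$$
2. If the sets $H_i$ are regular, all positions converge to one point of $X$. For $K_t\le k<K_{t+1}$,
$$|f(r_i(k))-f^*|=O\Big(\frac{\ln t}{\sqrt t}\Big),\qquad\|r_i(k)-r_j(k)\|+\operatorname{dist}(r_i(k),H)+\|v_i(k)\|=O(\alpha_t).$$
With the logarithmic schedule, these bounds are $O(k^{-1/2}\ln^2k)$ and $O(k^{-1/2})$, respectively.

*Proof.* The constraints were verified after (7). By Lemma 8, we can fix $R$ such that Lemma 7 applies to every late cycle. If $X$ is bounded, take $R\ge A+\operatorname{diam}X$ as well. Inequality (16) gives consensus and $v_i(k)\to0$.

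*Bounded optimal set.* Since $\sum_t\alpha_t=\infty$, (19) shows that $U_t$ eventually enters $[0,4\varepsilon^2]$ and stays there. Hence $U_t\to0$. By (16), $\operatorname{dist}(x_t,X)\le U_{t+1}^{1/2}+\beta_t\to0$. Applying (16) again gives $\operatorname{dist}(r_i(k),X)\to0$.

*Regular sets: convergence.* Put $F_t=f(x_t)-f^*\ge0$. The errors in (17) are summable. Therefore $D_s(k_t)$ converges for every $s\in X\cap\Omega$, and $\sum_t\alpha_tF_t<\infty$. It follows that a subsequence of $x_t$ converges to some $s^*\in X\cap\Omega$. Along it,
$$D_{s^*}(k_{t+1})\le\|x_t-s^*\|+\beta_t\to0.$$
So $D_{s^*}(k_t)\to0$ along the whole sequence. By (16), $x_t\to s^*$ and $r_i(k)\to s^*$ for all $i$.

*Regular sets: rate.* Below, $C$ denotes constants independent of the time indices. For large $t$ and $\nu_0=\lceil t/2\rceil\le\nu\le t$, put
$$\Lambda_\nu=\sum_{h=\nu}^t\alpha_h,\qquad\bar F_\nu=\frac1{\Lambda_\nu}\sum_{h=\nu}^t\alpha_hF_h.$$
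In this range, $\alpha_t\le\alpha_\nu\le C\alpha_t$. Summing (17) with $s=s_0$ gives
$$\bar F_{\nu_0}\le C\Big(\frac1{t\alpha_t}+\alpha_t\Big).$$

Applying (16) to cycles $\nu-1$ and $\nu$ at time $k_{\nu,1}$ gives $\|x_\nu-x_{\nu-1}\|\le\beta_\nu+\beta_{\nu-1}$. Hence $D_{x_\nu}(k_\nu)\le\beta_\nu+2\beta_{\nu-1}\le C\alpha_t$. Summing (17) from $\nu$ to $t$ with $s=x_\nu$ now gives $\bar F_\nu-F_\nu\le C\alpha_t$. For $\nu<t$, it follows that
$$\Lambda_{\nu+1}\bar F_{\nu+1}=\Lambda_\nu\bar F_\nu-\alpha_\nu F_\nu\le\Lambda_{\nu+1}\bar F_\nu+C\alpha_t^2.$$
Since $\Lambda_{\nu+1}\ge(t-\nu)\alpha_t$,
$$F_t=\bar F_t\le\bar F_{\nu_0}+C\alpha_t\sum_{\nu=\nu_0}^{t-1}\frac1{t-\nu}=O\Big(\frac{\ln t}{\sqrt t}\Big).$$

For large $t$, $[K_t,K_{t+1})\subseteq[k_{t-1,1},k_{t+1,1}]$. The stated bounds therefore follow from (16), $x_t\in H$ and the local Lipschitz continuity of $f$. For the logarithmic schedule, $k\sim t\ln^2t$, which gives the bounds in terms of $k$. ∎

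**Remark 1.** Once the phases are distinct, Theorem 1 is deterministic and covers every admissible sequence of weights and delays. These may even be chosen with knowledge of the states and phases. Both parts of the theorem apply to every problem covered by either theorem of [2].

**Remark 2.** No estimate in the proof involves the dimension $m$ explicitly. The exponent $1/2$ matches the dimension-free lower bound for centralized subgradient methods on nonsmooth convex problems [19]. The rate is asymptotic, however. Its constant depends on the problem, the network constants, the phase gap $\vartheta$ and the last reset. With the logarithmic schedule, the turns may overlap until $\ln t$ is of order $\vartheta^{-2}$. The schedule $L_t=\lceil t^a\rceil$, $N_t=\lceil t^{2a}\rceil$, $a>0$, separates them after a time polynomial in $1/\vartheta$ and $\bar o$, and gives the cost error $O(k^{-1/(2+4a)}\ln k)$.

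## VI. Extension to the Case with Persistent Measurement Noise

Errors in sensed positions usually do not decay. We now replace Assumption 3 by the following condition.

**Assumption 6.** For each $i$, $\sup_k\mathbb E\|\zeta_i(k)\|^2<\infty$, and $\mathbb E\langle\zeta_i(k),\zeta_i(l)\rangle=0$ for $k\ne l$.

This includes martingale differences with bounded, unknown variance. The weights and delays may depend on the noise, provided that Assumption 2 holds on every sample path.

The modified algorithm averages the measurement while the agents stand still. Put $M_h=(h+1)^4$, $Q_0=1$ and $Q_{h+1}=Q_h+3M_h$. *Round $h$* of agent $i$ is $[o_i+Q_h,o_i+Q_{h+1})$. Let $I_i(h)$ be its middle third, and let
$$\bar\pi_i(h)=\frac1{M_h}\sum_{k\in I_i(h)}\pi_i(k).$$
Agent $i$ keeps an internal copy $(\bar r_i(h),\bar v_i(h))$ of (1), started at $(r_i(1),0)$. It controls this copy by (4)–(6), with time index $h$, zero clock offset and measurement $\bar\pi_i(h)$. The physical input is
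$$u_i(k)=\begin{cases}\bar v_i(h),&\text{if }k=o_i+Q_{h+1}-2\text{ for some }h\ge0,\\0,&\text{otherwise.}\end{cases}\tag{20}$$
This law is causal, since $\bar v_i(h)$ uses only measurements from earlier rounds.

**Theorem 2.** Under Assumptions 1, 2 and 4–6, the control (20) keeps all positions and velocities in their constraint sets, and the limits in Theorem 1(1) hold almost surely. If the sets $H_i$ are regular, all positions converge almost surely to a common point of $X$. In that case, the logarithmic schedule gives
$$|f(r_i(k))-f^*|=O(k^{-1/10}\ln^2k)\quad\text{almost surely}.$$

*Proof.* By induction, during round $h$ of agent $i$ we have $r_i(k)=\bar r_i(h)$ and $v_i(k)\in\{0,\bar v_i(h)\}$. So the constraints hold. It remains to verify Assumptions 2 and 3 for the internal copies.

Choose $h_0$ with $M_{h_0}\ge2(\bar o+\tau+\eta)$, and let $h\ge h_0$. For $k\in I_i(h)$, the instant $k-\tau_{ij}(k)$ belongs to round $h$ of agent $j$. Hence
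$$\bar\pi_i(h)=\sum_j\bar a_{ij}(h)[\bar r_j(h)-\bar r_i(h)]+\bar\zeta_i(h),\tag{21}$$
where $\bar a_{ij}(h)$ and $\bar\zeta_i(h)$ are the averages of $a_{ij}$ and $\zeta_i$ over $I_i(h)$. Clearly $\sum_j\bar a_{ij}(h)\le d_i$.

The intersection of the intervals $I_i(h)$ has length at least $M_h-\bar o$. It therefore contains at least $M_h/(2\eta)$ disjoint intervals of length $\eta$. Given a nonempty proper subset of $\mathcal I$, each of these intervals contains an edge leaving the subset. Some such edge $(j,i)$ thus satisfies
$$\bar a_{ij}(h)\ge\bar\mu:=\frac{\mu}{2\eta n^2}.$$
So the edges with averaged weight at least $\bar\mu$ form a strongly connected graph.

For $h<h_0$, set $\bar a_{ij}(h)=\bar a_{ij}(h_0)$ and define $\bar\zeta_i(h)$ by (21). The copies then satisfy Assumption 2 with threshold $\bar\mu$, window length $1$ and no delay.

For $h\ge h_0$, Assumption 6 gives $\mathbb E\|\bar\zeta_i(h)\|^2=O(h^{-4})$. Hence
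$$\mathbb E\sum_{h\ge h_0}h^{8/3}\|\bar\zeta_i(h)\|^2<\infty,$$
and $\|\bar\zeta_i(h)\|=o(h^{-4/3})$ almost surely. Theorem 1 therefore applies to the copies on almost every sample path. Finally, $k$ is of order $h^5$ during round $h$, which gives the rate. ∎

**Remark 3.** Compared with [11], Theorem 2 allows switching graphs, delays, constraints, and costs that are neither smooth nor strongly convex. It also needs no transmitted variables. Under its stronger hypotheses, [11] obtains a faster expected rate, close to $k^{-1/3}$. We do not claim that the exponent $1/10$ is optimal.

## VII. Examples

The following examples can be checked by hand. Take $n=3$, $m=1$, $H_i=\mathbb R$, $V_i=[-1,1]$ and $d_i=1$, with no delays, errors or clock offsets. Let the only nonzero weights be
$$a_{13}=a_{23}=1,\qquad a_{31}=a_{32}=\tfrac12.$$
This graph is strongly connected and unbalanced. An agent has *type 0* if its cost is $x^2$, and *type 1* if its cost is $(x-1)^2$.

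**Example 1.** Let the types be $(0,0,1)$, so that $X=\{1/3\}$. The normalized left null vector of the graph Laplacian is $(1/4,1/4,1/2)$. The usual combination of consensus and gradient steps weights the costs by this vector [5], which leads to the point $1/2$. By Theorem 1, algorithm (4)–(6) with any three distinct phases converges to $1/3$.

**Example 2.** Some means of breaking symmetry, such as the phases, is necessary. We use the indistinguishability argument known for anonymous broadcast networks [20]. Consider any deterministic law, common to all agents, that uses only local data and (2). Give agents of the same type identical initial states and parameters, and compare the assignments $(0,0,1)$ and $(1,1,0)$.

By induction, all type 0 agents have the same trajectory $r^{(0)}$ in both systems, and all type 1 agents have the same trajectory $r^{(1)}$. Indeed, the former always measure $r^{(1)}-r^{(0)}$, and the latter always measure $r^{(0)}-r^{(1)}$. The two minimizers are $1/3$ and $2/3$, so the law fails in at least one system, even if $n$ is known.

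## VIII. Conclusions

This note showed that the velocity- and position-constrained optimization problem of [2] can be solved on unbalanced switching graphs from the same relative position measurement. One private random number per agent is enough to replace balance, and deterministic identical laws cannot do without some symmetry breaking. The analysis rests on a contraction estimate that is uniform in the velocity saturation. It covers nonsmooth costs, unbounded position sets, delays and clock offsets. For regular position sets it gives an $O(k^{-1/2}\ln^2k)$ cost error at the actual positions. Averaging the measurements extends the convergence result to persistent noise.
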